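# Robust Diagnostic Forecasts Can Depend Arbitrarily on the Scoring Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust forecast minimizes the worst-case expected loss over the target domains that a causal graph permits. Van Ommen (2019) studied such forecasts for a diagnostic graph with three variables, and observed that the Brier and logarithmic scores give slightly different answers. We show how far this dependence can go on the same graph. Along the mixtures of the two scores, the forecast at a fixed, rare observation can approximate any continuous $[0,1]$-valued function of the mixing weight, using only three diagnostic labels. Three is the minimum: with two labels, the forecast changes direction at most once, provided the observation keeps positive worst-case probability. With four labels, the approximation result extends to compact families of continuous, symmetric, strictly proper scores whose restrictions to two labels are inequivalent. If the number of labels may grow and priors may be exponentially small, the forecast can reverse exponentially often, and it is NP-hard to decide whether some mixture reverses a near-certain forecast made by both scores.

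**Keywords:** domain adaptation, robust Bayes, proper scoring rule, sensitivity analysis, NP-hardness

## 1. Introduction

A forecaster who knows the distribution of the data gives the same answer under every strictly proper scoring rule. In *causal domain adaptation*, the distribution is known only up to the mechanisms that may change between domains [8]. A forecaster who guards against the worst such change may give answers that depend on the score.

Consider a patient with disease $X$ who receives treatment $Y$ and then shows symptom $Z$. Prevalences and responses to treatment are the same in all hospitals, but each hospital has its own treatment policy. Van Ommen [11] characterized the policy that makes $X$ hardest to predict from $Y$ and $Z$. In his example, the resulting forecast is about $0.586$ under Brier loss and $0.618$ under logarithmic loss.

These numbers leave room for a stronger theory. One might hope that the two forecasts are always close, or that a mixture of the scores gives a forecast between them. Failing that, one might hope to check efficiently whether the choice of score matters in a given instance.

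We show that the first two hopes fail, and that the third fails unless P = NP. A small perturbation of Van Ommen's example, with one rare disease added and one treatment split into variants, gives approximately any prescribed continuous dependence on the mixing weight (Theorem 2). The added disease is necessary (Theorem 3). With many diseases, some of them exponentially rare, detecting a reversal is NP-hard (Theorem 4).

The dependence of robust Bayes acts on the loss appears already in Grünwald and Dawid [3]. The closest work besides [11] is that of Van Ommen et al. [12] on generalized Monty Hall games. They give a game in which the two scores disagree, and identify the graph and matroid games as those where one optimality condition serves all symmetric losses. Subbaswamy et al. [9] and Kühne et al. [5] give conditions under which stable predictors are minimax. Under the conditions of [5], one predictor serves all strictly proper binary scores. We know of no earlier result describing which functions of the score a robust forecast can be.

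Theorem 2 is in the spirit of the Sonnenschein–Mantel–Debreu theorem on excess demand [1], and its proof uses Stone's lattice approximation theorem [7]. Theorem 4 uses iterated tent maps [10] and a piecewise linear encoding of satisfiability (compare [4]). Exponentially long solution paths, and hard questions about them, are familiar from linear programming [6, 2]. Our contribution is to realize these phenomena in the diagnostic graph, with all probabilities fixed and only the score varying.

## 2. Problem Definition

An *instance* consists of finite sets $\mathcal X,\mathcal Y,\mathcal Z$ of labels, treatments and symptoms, a strictly positive prior $p$ on $\mathcal X$, and a kernel $W(z\mid x,y)$. It is *rational* if $p$ and $W$ are. As in [11], the adversary picks a member of the set $\mathcal P$ of distributions
$$P(x,y,z)=p_x\,P(y\mid x)\,W(z\mid x,y),$$
where the policy $P(y\mid x)$ is arbitrary. The decision maker picks a rule $Q$, which assigns a forecast $Q_{y,z}\in\Delta_{\mathcal X}$ to each observation $(y,z)$.

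### 2.1. Loss Functions and Entropy

We call $L:\mathcal X\times\Delta_{\mathcal X}\to[0,\infty]$ *regular* if it is strictly proper and continuous, and its entropy $H_L(q)=\sum_xq(x)L(x,q)$ is finite and continuous. We use $0\cdot\infty=0$. Put
$$R(P,Q)=\mathbf E_P\,L(X,Q_{Y,Z}),\qquad H(P)=\mathbf E_P\,H_L(P(\cdot\mid Y,Z)).$$
A *worst-case distribution* maximizes $H$ over $\mathcal P$, and a *minimax rule* minimizes $\max_{P\in\mathcal P}R(P,Q)$. The following is an instance of the duality in [3]. Appendix A contains a short proof.

**Lemma 1 (Equilibrium)** *For a regular loss, worst-case distributions and minimax rules exist, and the two optimal values are the same number $V$. Every worst-case $P^*$ and minimax $Q^*$ satisfy $Q^*_{y,z}=P^*(\cdot\mid y,z)$ whenever $P^*(y,z)>0$.*

An observation is *active* if some worst-case distribution gives it positive probability. All minimax rules then make the same forecast there, which we call the *robust forecast*. Our theorems concern active observations, so they do not depend on tie-breaking.

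A *symmetric score* is a regular loss for each finite label set, together with one function $\ell$ such that $\ell(1)=0$ and $L(x,q)=\ell(q(x))$ whenever $q$ is concentrated on $x$ and one other label. Rescaling does not affect optimal strategies, so we normalize this *profile* by $\ell(\frac12)=1$. The Brier and logarithmic profiles are $4(1-t)^2$ and $-\log_2t$. Strict propriety makes $\ell$ strictly decreasing and gives $\ell(0)>2$.

A *family* is a collection $(L_\theta)_{\theta\in\Theta}$ of symmetric scores with distinct profiles, where $\Theta$ is a compact metric space and $\ell_\theta(t)$ is jointly continuous on $\Theta\times(0,1)$. Any finite list of symmetric scores with distinct profiles qualifies. Our main example is
$$L_\theta=(1-\theta)L_{\rm Brier}+\theta L_{\log},\qquad 0\le\theta\le1.\tag{1}$$
We omit $\theta$ when it is fixed.

For $a,b\ge0$ and $0<u<\ell(0)$, define
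$$h(a,b)=\min_{0\le t\le1}\{a\ell(t)+b\ell(1-t)\},\qquad \varphi(u)=\ell(1-\ell^{-1}(u)).$$
The function $\varphi$ is a decreasing involution that fixes $1$. By strict propriety,
$$h(a,b)\le au+b\varphi(u),\tag{2}$$
with equality exactly when $a+b=0$ or $a/(a+b)=\ell^{-1}(u)$.

For $a,b>0$, the partial derivatives of $h$ are $\ell(a/(a+b))$ and $\ell(b/(a+b))$. In a family, $h_\theta(a,b)$ is jointly continuous. On the axes, this follows from $0\le h_\theta(a,b)\le a\ell_\theta(t)+b\ell_\theta(1-t)$ with $t$ close to $1$ or $0$.

### 2.2. Instances Built from Links

A *link* $(x:\alpha,\ x':\beta)$ of treatment $y$ is a symptom that, under $y$, has probability $\alpha$ for $x$, probability $\beta$ for $x'$, and probability zero for all other labels. Probability not assigned to links goes to a symptom that reveals the label. We allow unnormalized priors and link weights, since multiplying either by a common constant changes neither the optimal policies nor the posteriors.

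Let $m^y\in\mathbf R_{\ge0}^{\mathcal X}$ list the masses sent to treatment $y$. The adversary maximizes $\sum_yf_y(m^y)$ subject to $\sum_ym^y=p$, where
$$f_y(m)=\sum_{\text{links }(x:\alpha,\,x':\beta)\text{ of }y}h(\alpha m_x,\beta m_{x'}).$$
In this notation, [11, Theorem 1] states that a feasible allocation is optimal if and only if some $\lambda\in\mathbf R^{\mathcal X}$ satisfies, for every $y$,
$$f_y(m)\le\lambda\cdot m\quad\text{for all }m\ge0,\qquad f_y(m^y)=\lambda\cdot m^y.\tag{3}$$

The example in [11] has prior $(1,1)$. Treatment $0$ has the link $(0:\frac12,\ 1:1)$, and treatment $1$ has the link $(0:1,\ 1:\frac12)$.

## 3. Results

Our main result shows that, up to uniform approximation, every continuous dependence on the score occurs. Its proof is in Appendix B.

**Theorem 2 (Arbitrary dependence on the score)** *Let $(L_\theta)_{\theta\in\Theta}$ be a family, let $g:\Theta\to[0,1]$ be continuous, and let $\varepsilon>0$. There is a rational instance with four labels, together with a label $x$ and an observation $(y,z)$, such that for every $\theta$, every worst-case distribution $P^*$ under $L_\theta$ satisfies*
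$$P^*(y,z)>0\qquad\text{and}\qquad|P^*(x\mid y,z)-g(\theta)|<\varepsilon.$$
*Three labels suffice if*
$$\ell_\theta(\tfrac13)\ne2\ell_\theta(\tfrac23)\quad\text{for all }\theta.\tag{4}$$

The numbers of treatments and symptoms depend on the family, $g$ and $\varepsilon$. Condition (4) says that the worst-case policy in the example of [11] depends on the label. It holds for family (1), because the left-hand side is the larger one for both Brier and logarithmic loss. So there is an instance with three labels in which both scores give a disease probability below $0.01$, while their average gives it probability above $0.99$.

In these instances, each observation leaves at most two labels possible. In a Monty Hall game, that property makes the solution independent of the symmetric loss [12]. Here the adversary controls only part of the observation, and the property gives no such protection.

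We illustrate the mechanism by extending the example of [11]. Add a label $2$ with prior weight $1/2000$, and a treatment $2$ with the links
$$(0:0.686,\ 1:0.686)\qquad\text{and}\qquad(0:0.005,\ 2:1).$$
Keep the original multipliers $\lambda_0=\lambda_1$, and set
$$u=200\bigl(\lambda_0-0.686\,\varphi(\lambda_1/0.686)\bigr),\qquad\lambda_2=\varphi(u).$$
By (2), the new treatment satisfies the inequality in (3), with equality along a ray. Choose the point on this ray that uses all of label $2$. What remains of labels $0$ and $1$ is nearly balanced, and can be divided between the original treatments in their original optimal ratios. Thus (3) holds. Table 1 shows that the two scores now recommend opposite diagnoses.

Table 1: Solution of the extended example, with normalized profiles and rounded decimals.

| | Brier | Logarithmic |
|---|---|---|
| $\lambda_0=\lambda_1$ | $12-8\sqrt2$ | $\log_2\frac{1+\sqrt5}2$ |
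| $u$ | $0.117$ | $3.283$ |
| Masses of labels $0,1$ in treatment $2$ | $0.486,\ 0.486$ | $0.0114,\ 0.0113$ |
| Forecast for label $2$ on the second link | $0.17$ | $0.90$ |

The rare label magnifies a small difference between the entropies of treatments. With many treatments, it magnifies a difference between two maxima of entropies, and such differences approximate every continuous function of the score.

The next theorem, proved in Appendix C, shows that two labels cannot do this. It needs no symmetry.

**Theorem 3 (At most one turn with two labels)** *Let $|\mathcal X|=2$, let $L_0,L_1$ be regular, and put $L_\theta=(1-\theta)L_0+\theta L_1$. Suppose $(y,z)$ is active for every $\theta\in[0,1]$. Then its robust forecast is continuous in $\theta$, and for some $\theta^*$ it is monotone on each of $[0,\theta^*]$ and $[\theta^*,1]$.*

In particular, with two labels the conclusion of Theorem 2 fails for family (1) when $g$ takes the values $0,1,0,1$ in that order and $\varepsilon=\frac12$.

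For a fixed loss, the adversary's problem is a concave maximization [11]. Our last theorem, proved in Appendix D, shows that sensitivity analysis over a single loss parameter is nevertheless hard.

**Theorem 4 (Exponential oscillation and hardness)** *Fix a family with $\Theta=[0,1]$, such as (1), and fix $0<\varepsilon<\frac12$. There is a $c>0$ for which the following constructions exist. Each gives a rational instance, a label, and an observation $(y,z)$ that is active for every $\theta$ and has probability at least $c$ when everyone receives treatment $y$. Write $q(\theta)$ for the robust forecast of that label at $(y,z)$.*

(i) *For every $n\ge1$, there is an instance with $O(n)$ labels, treatments and symptoms, and $O(n)$-bit probabilities, in which $q$ is alternately at most $\varepsilon$ and at least $1-\varepsilon$ at $2^n+1$ increasing values of $\theta$.*

(ii) *From a CNF formula, one can compute in polynomial time an instance with $q(0),q(1)\le\varepsilon$. If the formula is satisfiable, then $q(\theta)\ge1-\varepsilon$ for some $\theta$. Otherwise, $q(\theta)\le\varepsilon$ for all $\theta$. Distinguishing these cases is therefore NP-hard.*

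The observation in Theorem 4 is common in one of the permitted hospitals. Under the worst-case distribution itself, however, rapid changes must be confined to rare observations. To see this for family (1), with natural logarithms, let $P^\theta$ and $Q^\theta$ be optimal under $L_\theta$. Then
$$\sum_{y,z}P^\theta(y,z)\,\bigl\|Q^\theta_{y,z}-Q^{\theta'}_{y,z}\bigr\|_2^2\ \le\ V(\theta')-H_{\theta'}(P^\theta)\ \le\ 2|\theta-\theta'|\ln|\mathcal X|.$$
The first inequality holds because the excess loss of either score dominates squared Euclidean distance, by Pinsker's inequality in the logarithmic case. The second holds because both entropies lie in $[0,\ln|\mathcal X|]$.

## 4. Conclusion

Along mixtures of the Brier and logarithmic scores, the dependence observed in [11] has at most one turn with two labels, at observations that stay active. With three labels it can have approximately any continuous shape. Agreement between the two scores therefore does not certify that an individual recommendation is insensitive to the loss.

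Our constructions rely on rare labels. In particular, Theorem 4 uses exponentially small priors, and we leave open whether the problem remains hard when all nonzero probabilities are at least inverse polynomial. We also do not know whether three labels suffice without condition (4).

## Appendix A. Proof of Lemma 1

The function $H$ is continuous on the simplex of joint distributions, so it attains a maximum $V$ on $\mathcal P$. Let $U$ be uniform on $\mathcal X\times\mathcal Y\times\mathcal Z$, and let $P_\delta$ maximize $H$ on $\mathcal P_\delta=(1-\delta)\mathcal P+\delta U$, with value $V_\delta$ and posterior rule $Q_\delta$.

For $P\in\mathcal P_\delta$, the posterior rule $Q^s$ of $(1-s)P_\delta+sP$ satisfies
$$V_\delta\ge(1-s)R(P_\delta,Q^s)+sR(P,Q^s)\ge(1-s)V_\delta+sR(P,Q^s).$$
Letting $s\downarrow0$ gives $R(P,Q_\delta)\le V_\delta$. Since $L\ge0$, it follows that $(1-\delta)R(P,Q_\delta)\le V_\delta$ for every $P\in\mathcal P$. As $\delta\downarrow0$ we have $V_\delta\to V$, so any limit point $Q$ of $Q_\delta$ satisfies $R(P,Q)\le V$ on $\mathcal P$.

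Conversely, every rule satisfies $R(P^*,Q)\ge V$. By strict propriety, equality requires agreement with the posterior wherever $P^*(y,z)>0$. ■

## Appendix B. Proof of Theorem 2

By changing $g$ slightly and reducing $\varepsilon$, we may assume $\varepsilon<g<1-\varepsilon$. We first assume (4) and use three labels.

**The unperturbed example.** Let $s=s(\theta)\in(\frac12,1)$ solve $\ell(1-s)=2\ell(s)$. The difference of the two sides is strictly increasing in $s$ and changes sign, so the solution exists, is unique, and is continuous in $\theta$. Put $r=2(1-s)/s$. Condition (4) says that $r\ne1$. By (2),
$$h(m_0,m_1/2)\le\ell(s)(m_0+m_1),\qquad h(m_0/2,m_1)\le\ell(s)(m_0+m_1).\tag{5}$$
Equality holds exactly on the multiples of $(1,r)$ in the first case, and of $(r,1)$ in the second.

**Approximating the target.** For $\beta>0$, put $e_\beta(\theta)=h_\theta(1,\beta r(\theta))$, and let $E$ be the linear span of these positive continuous functions.

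Suppose that $e_\beta(\theta')=Ce_\beta(\theta)$ for some $C$ and all $\beta$. At $\beta=\frac12$,
$$e_\beta=(1+r)\ell(s),\qquad\partial_\beta e_\beta=r\ell(1-s)=2r\ell(s).$$
Their ratio determines $r$, so $r(\theta')=r(\theta)$, and hence $h_{\theta'}=Ch_\theta$. Since $h(1,1)=2$, we get $C=1$. The profiles then coincide, so $\theta'=\theta$. Consequently, $E$ can interpolate any two values at any two distinct points.

The differences $F-G$, where $F$ and $G$ are finite maxima of elements of $E$, form a vector space. It is closed under maxima, and hence minima, because
$$\max(F-G,F'-G')=\max(F+G',F'+G)-(G+G').$$
Stone's theorem [7] says that a lattice of continuous functions on a compact space is uniformly dense if it has this interpolation property. We can therefore choose $F-G$ strictly between $\ell_\theta(1-g(\theta)+\varepsilon/2)$ and $\ell_\theta(1-g(\theta)-\varepsilon/2)$.

Adding a common element of $E$ to all terms of both maxima makes all coefficients nonnegative. A small perturbation then makes the coefficients and the parameters $\beta$ rational. We obtain
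$$F(\theta)=\max_ia_i(1,r(\theta)),\qquad G(\theta)=\max_jb_j(1,r(\theta)),$$
where each $a_i(m_0,m_1)$ and $b_j(m_0,m_1)$ is a finite sum of terms $h_\theta(\alpha m_0,\beta m_1)$ with positive rational weights. Define $\hat g$ by
$$\ell_\theta(1-\hat g(\theta))=F(\theta)-G(\theta),\tag{6}$$
so that $|\hat g-g|<\varepsilon/2$. Fix a rational $\kappa>0$ such that
$$\kappa(1+r)<\frac{\hat g}{1-\hat g}\quad\text{on }\Theta.\tag{7}$$

**The instance.** For rational $\sigma>0$, take labels $0,1,2$ with prior $(1,1,\kappa\sigma)$. Take treatments $y_0$, $A_i$ and $B_j$, with the links specified by
$$\begin{aligned}
f_{y_0}(m)&=h(m_0/2,m_1)+h(\sigma^2m_0,m_2),\\
f_{A_i}(m)&=h(m_0,m_1/2)+\sigma a_i(m_0,m_1),\\
f_{B_j}(m)&=h(m_0,m_1/2)+\sigma b_j(m_0,m_1)+h(\sigma m_0,m_2).
\end{aligned}$$
By homogeneity of $h$, the factors $\sigma$ can be absorbed into link weights. The designated label is $2$, and the designated observation is the second link of $y_0$.

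We claim that every sufficiently small $\sigma$ works. Otherwise, there are $\sigma_n\to0$, parameters $\theta_n$, and optimal allocations that violate the conclusion. We suppress $n$ on the allocations, and pass to a subsequence on which $\theta_n\to\theta$ and $m^y\to\bar m^y$.

By joint continuity of $h$, the limit is optimal for $\sigma=0$ and $L_\theta$. In that problem the bound $2\ell(s)$ from (5) is attainable, because
$$(1,1)=\frac{(r,1)}{1+r}+\frac{(1,r)}{1+r}.$$
Since $r\ne1$, this decomposition is unique. Thus
$$\bar m^{y_0}_0>0,\qquad\sum_{y\ne y_0}\bar m_0^y=\frac1{1+r},\qquad\bar m_1^y=r\bar m_0^y\quad(y\ne y_0).\tag{8}$$

**The rare label.** Fix $n$ large enough that $m_0^{y_0}>0$, and take $\lambda$ from (3). For every $y$, the mass $m_2^y$ maximizes
$$k\mapsto f_y(m_0^y,m_1^y,k)-\lambda_2k\qquad(k\ge0).$$
For $y=y_0$, the first term is strictly increasing, so $\lambda_2>0$. Define $q\in[0,1)$ by $\ell(q)=\min(\lambda_2,\ell(0))$.

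For $w\ge0$, the function $k\mapsto h(w,k)-\lambda_2k$ has the unique maximizer $wq/(1-q)$ and the maximum $w\ell(1-q)$. This is immediate for $w=0$, and otherwise follows from the derivative $\ell(k/(w+k))-\lambda_2$. Hence the designated observation has positive probability, and the posterior of label $2$ there is $q$. Summing the masses of label $2$ gives
$$\kappa=\Bigl(\sum_jm_0^{B_j}+\sigma m_0^{y_0}\Bigr)\frac q{1-q}.\tag{9}$$

Put $u_{A_i}=a_i$ and $u_{B_j}(m_0,m_1)=b_j(m_0,m_1)+m_0\ell(1-q)$. Maximizing over $m_2$ in (3) shows that, for $y\ne y_0$,
$$h(m_0,m_1/2)+\sigma u_y(m_0,m_1)\le\lambda_0m_0+\lambda_1m_1,$$
with equality at $(m_0^y,m_1^y)$. Therefore
$$u_y(m_0^y,m_1^y)\ge u_{y'}(m_0^y,m_1^y)\qquad(y,y'\ne y_0).\tag{10}$$

**The limit.** Pass to a further subsequence on which $q=q_n\to\bar q\in[0,1]$. Suppose $\bar m_0^{A_i}>0$ for some $i$. Compare $A_i$ with each $B_j$ in (10), divide by $m_0^{A_i}$, and use (8). This gives
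$$\limsup_n\ell_{\theta_n}(1-q_n)\le F(\theta)-G(\theta).$$
By (6) and strict monotonicity, $\bar q\le\hat g(\theta)$. In the same way, $\bar m_0^{B_j}>0$ for some $j$ implies $\bar q\ge\hat g(\theta)$.

By (8), at least one of these two cases occurs. If only the first occurs, then (9) gives $\bar q=1$, contradicting $\bar q\le\hat g(\theta)$. If only the second occurs, then (8) and (9) give $\bar q/(1-\bar q)=\kappa(1+r)$, which by (7) contradicts $\bar q\ge\hat g(\theta)$.

So both occur, and $\bar q=\hat g(\theta)$. Thus $|q_n-g(\theta_n)|<\varepsilon$ for large $n$, contrary to the choice of the sequence. This proves the statement for three labels.

**Four labels, without (4).** Put $r\equiv1$. The approximation step remains valid, as $r(\theta')=r(\theta)$ is now automatic. In $A_i$ and $B_j$, replace $h(m_0,m_1/2)$ by $h(m_0,m_1)$. Add a label $3$ with prior weight $\sigma^2$, and let $f_{y_0}(m)=h(m_2,m_3)$, whose only link is the designated observation.

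We have $h(m_0,m_1)\le m_0+m_1$, with equality exactly when $m_0=m_1$. So (8) is replaced by $\sum_{y\ne y_0}\bar m_0^y=1$ and $\bar m_1^y=\bar m_0^y$.

By (3), $\lambda\ge0$. If $\lambda_2=0$, optimality of $m_2^{y_0}$ forces $m_3^{y_0}=0$. Label $3$ then has positive mass in a treatment where it has no link, so $\lambda_3=0$. This contradicts $h(1,1)\le\lambda_2+\lambda_3$. Hence $\lambda_2>0$, and we define $q$ as before.

Equation (9) holds with $\sigma m_0^{y_0}$ replaced by $m_3^{y_0}/\sigma\le\sigma$. In particular, $q>0$. Applying (3) to $y_0$ gives $\lambda_3\ge\ell(1-q)>0$, so all of label $3$ is sent to $y_0$. The designated observation therefore has positive probability and posterior $q$.

The limit argument is unchanged, except that $\bar q/(1-\bar q)=\kappa$ when only the second case occurs. This is again excluded by (7). ■

## Appendix C. Proof of Theorem 3

Let $\mathcal X=\{0,1\}$, and let $q(\theta)$ be the robust forecast for label $1$. The value $V(\theta)$ is convex and continuous, being a maximum of affine functions with bounded slopes.

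If $\theta_n\to\theta$, lower semicontinuity of $R_\theta(P,Q)$ in $(\theta,Q)$ shows that every limit of minimax rules for $\theta_n$ is minimax for $\theta$. Lemma 1 then implies that $q$ is continuous.

Let $\mathcal Z'$ be the set of symptoms possible for both labels under $y$. If $z\notin\mathcal Z'$, then $q$ is constant, so assume $z\in\mathcal Z'$. For each $z'\in\mathcal Z'$, the map
$$t_{z'}(\pi)=\frac{\pi W(z'\mid1,y)}{\pi W(z'\mid1,y)+(1-\pi)W(z'\mid0,y)}$$
is an increasing homeomorphism of $[0,1]$. Define $\pi(\theta)=t_z^{-1}(q(\theta))$. It suffices to prove the monotonicity claim for $\pi$.

A worst-case $P^*$ with $P^*(y,z)>0$ has $P^*(X=1\mid y)=\pi(\theta)$, and gives positive probability to $(y,z')$ for every $z'\in\mathcal Z'$. So every minimax rule forecasts $t_{z'}(\pi(\theta))$ there. On symptoms that reveal the label, we may take the rule to forecast that label with certainty.

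Let $\rho_\theta(a)$ be the expected loss of these forecasts, with $a$ in place of $\pi(\theta)$, when everyone receives $y$. Then
$$\rho_\theta(\pi(\theta))\le V(\theta),\quad\text{with equality if }0<\pi(\theta)<1.\tag{11}$$
The inequality is the minimax property. For the equality, $P^*$ is a best response to the rule and sends both labels to $y$ with positive probability. Sending everyone to $y$ is then also a best response.

For $0<a<1$, the function $\rho_\theta(a)$ is affine in $\theta$. It is also strictly increasing in $a$ on $[p_1,1]$. To check this, consider raising a forecast from $t$ to $t'$ within $(0,1)$. The change in expected loss is an affine function of the true probability. By strict propriety it is positive at $t$ and negative at $t'$, so it is positive whenever the true probability is at most $t$. Apply this to each $z'\in\mathcal Z'$, whose true posterior is $t_{z'}(p_1)$, and extend to $a=1$ by continuity.

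We now claim that, for $\theta_1<\theta_2<\theta_3$,
$$\min\{\pi(\theta_1),\pi(\theta_3),p_1\}\le\pi(\theta_2)\le\max\{\pi(\theta_1),\pi(\theta_3),p_1\}.\tag{12}$$
Suppose the upper bound fails. By continuity, we can move $\theta_1$ and $\theta_3$ inward until $\pi(\theta_1)=\pi(\theta_3)=a$ for some $p_1<a<\pi(\theta_2)$. By (11), the convex function $V$ agrees with the affine function $\theta\mapsto\rho_\theta(a)$ at both ends. Hence
$$V(\theta_2)\le\rho_{\theta_2}(a)<\rho_{\theta_2}(\pi(\theta_2))\le V(\theta_2),$$
a contradiction. The lower bound follows by exchanging the labels.

If $\pi\ge p_1$ throughout, (12) shows that $\pi$ is nonincreasing up to a minimizer and nondecreasing afterwards. The case $\pi\le p_1$ is symmetric.

Otherwise, after reversing $\theta$ if necessary, there are $\theta_-<\theta^*<\theta_+$ with $\pi(\theta_-)>p_1=\pi(\theta^*)>\pi(\theta_+)$. Applying (12) to the triple formed by $\theta$, $\theta_-$ and $\theta^*$ shows that $\pi(\theta)\ge p_1$ for every $\theta<\theta^*$. Applying it to triples ending at $\theta^*$ then shows that $\pi$ is nonincreasing on $[0,\theta^*]$. The symmetric argument applies on $[\theta^*,1]$. ■

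## Appendix D. Proof of Theorem 4

We first show that the multipliers in (3) can carry out a computation. A *program* starts with $v_0=1$ and defines registers $v_1,\dots,v_N$ by instructions of two types:

(a) $v_i=\varphi(v_j)$, with $j<i$;

(b) $v_i$ is the minimum of one or two terms of the form $(v_j-\beta v_k)/\gamma$, with $j,k<i$ and rational $\beta\ge0$, $\gamma>0$.

The registers depend on $\theta$ through $\varphi$.

**Lemma 5 (Simulation of programs)** *Fix $\delta>0$ and a finite set of allowed coefficients. Suppose that all registers and terms of a program lie in $\ell_\theta([\delta,1-\delta])$ for every $\theta$, and that its last instruction is $v_N=(v_0-\beta v_k)/\gamma$. One can compute in polynomial time an instance with $O(N)$ labels, treatments and symptoms, and $O(N)$-bit probabilities, in which a fixed observation is active for all $\theta$ and gives a fixed label the robust forecast $\ell_\theta^{-1}(v_N)$. When everyone receives its treatment, this observation has probability bounded below in terms of the coefficient set alone.*

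**Proof.** Register $i$ gets two labels $x_i,\bar x_i$, with multipliers $\lambda_{x_i}=v_i$ and $\lambda_{\bar x_i}=\varphi(v_i)$. To *join* two labels means to add a treatment with a single link between them, with both weights $1$.

Start with $x_0$, $\bar x_0$ and a third label with multiplier $1$, and join all three pairs. Then process the instructions in order.

- For type (a), create $x_i$ and join it to $x_j$. Then create $\bar x_i$ and join it to $x_i$.
- For type (b), create $\bar x_i$. For each term, add a treatment with the links $(\bar x_k:1,\ x_j:\beta)$ and $(x_j:\gamma,\ \bar x_i:1)$, omitting the first if $\beta=0$. Then create $x_i$ and join it to $\bar x_i$.

Each join satisfies the inequality in (3), by (2). For the treatment of a term $u=(v_j-\beta v_k)/\gamma$, two applications of (2) give
$$f_y(m)\le\varphi(v_k)m_{\bar x_k}+(\beta v_k+\gamma u)m_{x_j}+\varphi(u)m_{\bar x_i}\le\lambda\cdot m,$$
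because $\beta v_k+\gamma u=v_j$ and $u\ge v_i$. For a minimizing term, the last step is an equality for vectors supported on the linked labels.

Now use the equality condition in (2). For each $\theta$, every created label has a treatment, added with it, and a vector $m$ with $f_y(m)=\lambda\cdot m$. This vector has entry $1$ at that label and is otherwise supported on earlier labels. Its entries are at most an integer $K\ge1$ that depends only on $\delta$ and the coefficient set.

Give the three initial labels prior weight $1$, and give the $\nu$-th created label weight $(5K)^{-\nu}$. This instance does not depend on $\theta$.

To find an optimal allocation for a given $\theta$, visit the created labels in reverse order. For each, use the multiple of its vector that exhausts its remaining mass. Before its turn, label $\nu$ has lost at most
$$K\sum_{\nu'>\nu}(5K)^{-\nu'}\le\tfrac14(5K)^{-\nu},$$
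so all the multiples are positive.

The same bound leaves the initial labels with masses $\mu_1,\mu_2,\mu_3\in[\frac34,1]$. Send $(\mu_1+\mu_2-\mu_3)/2>0$ of each of the first two to their join, and do likewise for the other pairs. This exhausts the prior, and (3) holds.

In the last instruction, the link $(x_0:\gamma,\ \bar x_N:1)$ has positive mass, and the posterior of $x_0$ on it is $\ell^{-1}(v_N)$. After normalization, $x_0$ has prior at least $\frac14$, and the common factor for the link weights can be chosen from the coefficient set alone. This gives the probability bound. ■

**From circuits to programs.** Fix rationals $d_1,d_2\in(0,1)$. Consider circuits with inputs $\varphi_\theta(d_1)$ and $\varphi_\theta(d_2)$, using rational constants, addition, multiplication by constants, minima and maxima. Assume that the constants come from a fixed finite set, that all wire values are bounded by a fixed constant, and that the output $u$ lies in $[d_2,\varphi_\theta(d_2)]$.

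Store a wire value $\omega$ as the register $1+\eta\omega$, for a small fixed rational $\eta>0$. For $0<\beta<1$, the instruction $(v_j-\beta v_k)/(1-\beta)$ then stores $(\omega_j-\beta\omega_k)/(1-\beta)$. With $j=0$, this multiplies by any negative rational. With $\beta=\frac12$, it computes $2\omega_j-\omega_k$. So each linear gate takes $O(1)$ instructions. Minima are available directly, maxima follow by negation, and constants have the form $v_0/\gamma$.

To load an input, compute $d_i$, then $v=\varphi(d_i)$, and then $v_0-\eta v$, which stores $-\varphi(d_i)$. To produce the output, take a register $v_k$ storing $-u$ and compute $(v_0-v_k)/\eta=u$.

For small $\eta$, all storing registers lie in $[\frac12,\frac32]$. The others lie in $[d_i,\varphi(d_i)]$ for $i=1$ or $2$. For fixed $d\in(0,2]$, the function $\theta\mapsto\ell_\theta^{-1}(d)$ is continuous with values in $(0,1)$. By compactness, one $\delta$ therefore serves all these circuits, and Lemma 5 realizes the forecast $q(\theta)=\ell_\theta^{-1}(u)$.

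**Reading the score.** There is a rational $d_1\in(0,1)$ with $\varphi_0(d_1)\ne\varphi_1(d_1)$. Indeed, $h(a,b)=\min_{0<u<1}\{au+b\varphi(u)\}$ for $a>b>0$, so equality at all rationals would give $h_0=h_1$, and hence $\ell_0=\ell_1$.

Apply a rational affine map to $\varphi_\theta(d_1)$ and clip the result to $[0,1]$. We can choose the map so that the resulting continuous function $w_1(\theta)$ has $w_1(0)=0$ and $w_1(1)=1$. Define
$$w_{k+1}=T(w_k),\qquad T(w)=\min\{1,\,3w,\,3-3w\}.$$

**Producing the forecast.** Choose a rational $0<d_2\le\min_\theta\ell_\theta(1-\varepsilon)$ and an integer $M\ge\max_\theta\varphi_\theta(d_2)$. Given a wire $o\in[0,1]$, output
$$u=\min\{\varphi_\theta(d_2),\ d_2+M(1-o)\}.$$
If $o=1$, then $q=\ell_\theta^{-1}(d_2)\ge1-\varepsilon$. If $o=0$, then $q=1-\ell_\theta^{-1}(d_2)\le\varepsilon$.

**Part (i).** Take $o=w_{n+1}$. We have $T(0)=T(1)=0$ and $T(\frac12)=1$. By induction and the intermediate value theorem, $w_{k+1}$ alternates between $0$ and $1$ at $2^k+1$ increasing parameters. The circuit has $O(n)$ gates.

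**Part (ii).** Add a new last variable to the formula, together with a unit clause requiring it to be true. Let $n\ge2$ be the resulting number of variables. Give the $k$-th variable the value $w_k$ and its negation the value $1-w_k$. Let $S$ be the minimum, over the clauses, of the largest literal value in the clause. Let $o$ be $6S-3$ clipped to $[0,1]$.

At $\theta=0$ and $\theta=1$ we have $w_n=0$, so $o=0$. If $S>\frac12$ for some $\theta$, then rounding the $w_k$ satisfies every clause. Thus $o\equiv0$ for an unsatisfiable formula.

Conversely, take a satisfying assignment. The map $T$ sends each of $[0,\frac13]$ and $[\frac23,1]$ onto $[0,1]$. Working backwards from $w_n$, we can therefore choose $w_1$ so that $w_k\ge\frac23$ for true variables and $w_k\le\frac13$ for false ones. Some $\theta$ attains this value of $w_1$. There $S\ge\frac23$, so $o=1$.

The circuit has linear size. Its finitely many constants depend only on the family and $\varepsilon$, so the reduction runs in polynomial time. ■
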